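# Guaranteed approximation of imprecise Dirichlet process bounds for right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-sum test based on the imprecise Dirichlet process requires the lower and upper posterior probabilities that $P(X<X')>1/2$. For right-censored data, Mangili, Benavoli, de Campos and Zaffalon reduced each of them to an optimization over priors whose number of atoms may grow with the sample. They regarded this optimization as intractable. We show that, for a fixed prior strength and any data without ties, $O(\varepsilon^{-8})$ equal atoms attain either bound to within $\varepsilon$, whatever the sample size and the censoring pattern. For fixed rational strength and $N$ observations, we also obtain deterministic algorithms that enclose each bound in an interval of length $\varepsilon$. One takes time $N^{O(1)}\exp(O(\varepsilon^{-9}))$, the other $\exp(O(\log^{17}(N/\varepsilon)))$. The same methods approximate the lower posterior moments of positively weighted sums of survival probabilities.

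**Keywords:** Prior near-ignorance; Dirichlet process; Censored data; Rank-sum test; Approximation scheme.

## 1. Introduction

A comparison of two groups of patients is more convincing when its conclusion does not depend on the prior. Checking this may require accurate numbers. In the Australian AIDS data analyzed in [1], the reported posterior probability that survival is worse in Queensland than in New South Wales ranges from 0.927 to 0.967 as the prior varies. With a threshold of 0.95, an error of a few hundredths in either bound would change the outcome. The goal of this work is to compute such bounds with a guaranteed error.

The Dirichlet process (DP) is due to [2], and its posterior under right censoring was derived in [3, 4]. Sets of Dirichlet priors were proposed for categorical data in [5] and applied to censored lifetimes in [6]. The imprecise Dirichlet process (IDP) of [7] contains all DPs of a given strength $s$. Without censoring, its bounds for $P(X<X')$ are attained with one atom per group [7].

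The censored case was studied in [1]. For a single survival probability $S(t)$, one atom is still extremal [1, Theorems 1 and 2]. For the test, Theorem 4 of [1] reduces the search to priors with a possible atom at the origin and after every censoring time of one group. It leaves the weights undetermined, and a grid search over them is exponential in the number of censored observations. Two substitutes are offered there: a conservative bound, and the prior that minimizes the posterior mean. Their accuracy under censoring is assessed only empirically.

Related work does not remove this difficulty. The bounds of [8] concern smooth functions of uncensored counts and have an error fixed by the sample size. The Monte Carlo estimators of [9] still require an optimization over the priors. The beta-product comparisons of [10] concern a single time point. We know of no earlier approximation scheme for the problem in Theorem 4 of [1].

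Our first contribution is to show that, up to an error $\varepsilon$, the number of atoms in that theorem can be made independent of the sample size. For fixed $s$ and $\varepsilon$, this gives a polynomial-time algorithm. Our second contribution is to show that all candidate posteriors can be approximated by a list of quasi-polynomial size. This gives a quasi-polynomial algorithm even when $\varepsilon$ is an inverse power of the sample size.

Several tools are borrowed. Replacing a base measure by randomly located equal atoms follows the finite Dirichlet approximations of [11], and we control the replacement by Le Cam's argument [12]. Building a cover of a family of distributions by dynamic programming follows [13, 14], which treat sums of independent variables. Conditioning on lines in the sample space is the stratification method [15]. The new ingredients are the estimates that make these tools work uniformly over censored samples.

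## 2. Robust inferences from right-censored data

Let $Z_1<\dots<Z_n$ and $Z'_1<\dots<Z'_{n'}$ be the observed times in two samples, each time being a death or a censoring. We assume that all $N=n+n'$ times are positive and distinct. We fix a rational $s>0$. **Throughout, $C$ and the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$.** Running times omit a factor polynomial in the bit length of the input.

For a base measure $\alpha$ of mass $s$ on $(0,\infty)$, the posterior in the first group is $\mathrm{Dp}(\alpha+\sum_{\rm deaths}\delta_{Z_i})$ reweighted by $\prod_{\rm censored}S_1(Z_i)$. The second group is treated likewise and independently. Lower and upper posterior expectations, $\underline{\mathscr E}$ and $\overline{\mathscr E}$, are taken over all base measures for which the weights have positive mean. We consider two targets.

* In the *two-sample problem*, $\theta=P(X<X')=\int S_2\,dF_1$, where $F_1=1-S_1$.
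* In the *one-sample problem*, only the second sample is observed, the $Z_i$ are chosen times, and $\theta=\sum_iq_iS_2(Z_i)$. The weights $q_i$ are positive rationals, scaled so that $\sum_i q_i<1$.

Up to scale, the one-sample problem with $n=1$ is the setting of Theorems 1 and 2 of [1]. Larger $n$ covers, for example, Riemann sums for the restricted mean lifetime.

**Definition 1.** For $0\le j<n'$, *site $j$* is an instant after $Z'_j$ and before the next of the $N$ times, where $Z'_0=0$. Let $\Pi$ be the set of nonnegative masses $\pi=(\pi_0,\dots,\pi_{n'-1})$ on the sites with total $s$. Put $y_j=n'-j$ and $a_j=\sum_{l\ge j}\pi_l$. To $\pi$ we associate the following *steps*, with independent factors $B$.

| Step | Time | Direction | Law of $B$ |
|---|---|---|---|
| death in group 1 | $Z_i<Z'_{n'}$ | up | $\mathrm{Beta}(n-i+s,\,1)$ |
| death in group 2 | $Z'_j$, $j<n'$ | down | $\mathrm{Beta}(y_j+a_j,\,1)$ |
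| prior step | site $j$, if $\pi_j>0$ | down | $\mathrm{Beta}(y_j+a_{j+1},\,\pi_j)$ |

In the one-sample problem, the first row is replaced by a *fixed* up step at each $Z_i<Z'_{n'}$, with $B=(1-\sum_{l\le i}q_l)/(1-\sum_{l<i}q_l)$.

Number the steps $1,\dots,m$ in time order. Let $T_i(x)=1-B_i(1-x)$ for an up step and $T_i(x)=B_ix$ for a down step. Set
$$\theta_\pi=T_1\circ\dots\circ T_m(0)=\sum_{l\ \rm up}(1-B_l)\prod_{i<l}B_i. \tag{1}$$
■

The next lemma is the reduction behind Theorem 4 of [1], in the form we need. All proofs are in Section 4.

**Lemma 1.** *For every nondecreasing $\varphi:[0,1]\to[0,1]$,*
$$\underline{\mathscr E}[\varphi(\theta)]=\inf_{\pi\in\Pi}E[\varphi(\theta_\pi)].$$
■

### 2.1. Priors with few atoms

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are an integer $K\le C\varepsilon^{-8}$ and an explicit set $G$ of at most $C\varepsilon^{-1}\log N$ site indices, depending only on $s,\varepsilon,n'$, with the following property. Let $\Pi_\varepsilon$ consist of the priors made of $K$ atoms of mass $s/K$ at sites in $G$, with repetitions allowed. Then, in both problems, for all data and every nondecreasing $\varphi:[0,1]\to[0,1]$,*
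$$\underline{\mathscr E}[\varphi(\theta)]\le\min_{\pi\in\Pi_\varepsilon}E[\varphi(\theta_\pi)]\le\underline{\mathscr E}[\varphi(\theta)]+\varepsilon .$$
■

No continuity of $\varphi$ is required. The theorem therefore applies to posterior probabilities, however concentrated the posterior is.

### 2.2. A short list of posterior distributions

Let $W$ denote the Wasserstein distance of order one, which equals the $L^1$ distance between distribution functions.

**Theorem 2.** *In both problems, for all data and every rational $\delta\in(0,1/2)$, a deterministic algorithm constructs a list $\mathcal L\subset\Pi$ in time $\exp(C\log^{17}(N/\delta))$ such that*
$$\sup_{\pi\in\Pi}\ \min_{\pi'\in\mathcal L}W(\theta_\pi,\theta_{\pi'})\le\delta .$$
■

The set $\Pi$ has dimension $n'-1$, and yet a polylogarithmic number of bits identifies the law of $\theta_\pi$ to accuracy $\delta$.

### 2.3. Comparison of survival curves

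**Theorem 3.** *Consider the two-sample problem, with rational $c\in(0,1)$ and $\varepsilon\in(0,1/2)$. For all data, a deterministic algorithm returns an interval of length at most $\varepsilon$ containing $\underline{\mathscr E}[I_{\{\theta>c\}}]$, and a prior $\pi$ for which $\Pr(\theta_\pi>c)$ lies in that interval. Its running time is at most*
$$\min\left\{N^{C}\exp(C\varepsilon^{-9}),\ \exp\big(C\log^{17}(N/\varepsilon)\big)\right\}.$$
*Within the same time one can enclose, to the same accuracy, the upper probability $\overline{\mathscr E}[I_{\{\theta>c\}}]$ in the two-sample problem, and the lower moment $\underline{\mathscr E}[\theta^p]$ in either problem for any integer $1\le p\le N$.* ■

Take $c=1/2$. Whenever the decision threshold $1-\gamma$ is more than $\varepsilon$ away from both exact bounds, the algorithm certifies the outcome of the exact IDP test, including an indeterminate outcome.

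## 3. Conclusions

For fixed prior strength and data without ties, the optimization left open in Theorem 4 of [1] admits an additive polynomial-time approximation scheme. Its exponent in the sample size does not depend on the accuracy. Inverse-polynomial accuracy is achievable in quasi-polynomial time.

These are worst-case guarantees. The exponents have not been optimized, and we report no implementation. We do not know whether time polynomial in both $N$ and $1/\varepsilon$ is possible.

## 4. Supplementary Material

### 4.1. Proof of Lemma 1

Partition $(0,\infty)$ into finitely many consecutive intervals, possibly singletons, so that each censoring time is the last point of a cell. For a cell $I$, let $B_I$ be the conditional probability of surviving $I$, given survival up to $I$.

Under a Dirichlet distribution the $B_I$ are independent beta variables. Each censoring weight is a product of some of them, so they remain independent beta variables under the posterior. The first parameter of $B_I$ is the $\alpha$-mass to the right of $I$ plus the number of individuals known to survive $I$. The second is $\alpha(I)$ plus the number of deaths in $I$. Zero parameters have their usual degenerate meaning.

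Put the first base measure at a point far to the right and take $\pi$ as the second. If $Z'_{n'}$ is a death, the posterior law of $\theta$ is (1). If it is censored, use $(1-u)\pi$ and put mass $us$ just after $Z'_{n'}$. As $u\downarrow0$, the law converges to (1) in total variation, by Scheffé's lemma. This proves "$\le$".

Conversely, take arbitrary base measures. For every $t$,
$$S_1(t)\le\prod_{{\rm deaths}\ Z_i\le t}B_{\{Z_i\}},$$
and $B_{\{Z_i\}}$ is stochastically smaller than $\mathrm{Beta}(n-i+s,1)$. Replace $S_1$ by the product of these larger factors, with the remaining mass at infinity. This lowers $\theta$ stochastically. In both problems, $\theta$ is now a nonnegative combination of the values $S_2(Z_i)$, with coefficients independent of $S_2$.

Cut $(0,\infty)$ into blocks at the censoring times of group 2. The law of the block probabilities depends on $\alpha$ only through its block totals. Independently of them, the conditional distributions within blocks are independent DPs, with base measure $\alpha$ plus the deaths. Hence moving the $\alpha$-mass of each block to just after its left end lowers all the $S_2(Z_i)$ in a common coupling.

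If $Z'_{n'}$ is censored, some mass $a>0$ now lies just after it, and $S_2$ vanishes from there on. Transfer this mass to site $n'-1$, keeping $S_2=0$ beyond $Z'_{n'}$. The only change is that $\mathrm{Beta}(1+a,\pi_{n'-1})$ becomes the stochastically smaller $\mathrm{Beta}(1,\pi_{n'-1}+a)$. We have reached a law of the form (1), which proves "$\ge$". ■

### 4.2. Hazards and their Poisson representation

Call $\eta_i=-\log B_i$ the *hazard* of step $i$, and call the first beta parameter $r_i$ its *rate*. For a death, $r_i\eta_i$ is standard exponential. Within each row of the table, the rates decrease by at least one from each step to the next. All rates are at least $\min(s,1)$, and down steps have rate at least 1. By (1), $\theta_\pi$ cannot increase when a down step is moved earlier or its hazard is increased.

Define
$$\nu_\rho(dx)=\frac{e^{-\rho x}}{1-e^{-x}}\,dx\ \le\ e^{-\rho x}(1+1/x)\,dx,\qquad x>0 .$$
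Let $\psi$ be the digamma function. For $B\sim\mathrm{Beta}(r,\mu)$ and $z>-r$,
$$\log EB^z=\int_0^\mu[\psi(r+v+z)-\psi(r+v)]\,(-dv)=\int_0^\mu\!\!\int(e^{-zx}-1)\,\nu_{r+v}(dx)\,dv. \tag{2}$$
For $r\ge1$ and $z=-r/2$, this is at most $\mu(\log2+1/r)\le2\mu$. Therefore
$$E\exp\Big(\tfrac12\sum_{\rm prior\ steps}r_i\eta_i\Big)\le e^{2s}. \tag{3}$$

For a *level* $v\in(0,s]$, let $j(v)$ be the site with $a_{j+1}<v\le a_j$, and put $\rho(v)=y_{j(v)}+v$. Take a Poisson process of points $(v,x)$ with intensity $dv\,\nu_{\rho(v)}(dx)$. By (2), the prior hazards can be realized by adding up, at each site $j$, the values $x$ of the points with $j(v)=j$.

We use two standard facts. Squared total variation distance between product laws is at most the sum of the squared Hellinger distances $\int(\sqrt f-\sqrt g)^2$ of the factors. For Poisson processes, the squared Hellinger distance is at most that of the intensities.

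**Lemma 2.** *Change each $\rho(v)$ by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$, keeping it at least 1. Change the rate of each death $Z'_j$ by at most $\varepsilon$, keeping it at least $y_j$. Then the joint law of the points and the death hazards changes by $O(\varepsilon)$ in total variation. This holds for any initial rates obeying these lower bounds.*

*Proof.* For $1\le\rho\le\rho'$, the squared Hellinger distance between $\nu_\rho$ and $\nu_{\rho'}$ is at most
$$\tfrac14(\rho'-\rho)^2\int_0^\infty (x+x^2)e^{-\rho x}dx\le(\rho'-\rho)^2/\rho^2 .$$
The same bound holds for exponential laws with these rates. The total is at most $\varepsilon^2(s+\sum_{y\ge1}y^{-2})$. ■

### 4.3. Proof of Theorem 1

The first inequality follows from Lemma 1. For the second, it suffices to obtain error $O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large integer. Put
$$K=\varepsilon^{-8},\qquad \beta=s\varepsilon^3,\qquad K'=(1-\varepsilon^3)K .$$
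Let $G$ contain site 0 and the sites with $y_j=\lfloor(1+\varepsilon)^l\rfloor$ for some integer $l\ge0$.

Fix $\pi\in\Pi$ and write $\theta=\theta_\pi$. We may assume that there is an up step, since otherwise $\theta=0$. We modify the model in four stages, each of which increases $E\varphi(\theta)$ by at most $O(\varepsilon)$.

*Stage 1: moving to $G$.* Move each point to the last site of $G$ at or before its own. This lowers $\theta$. Updating $\rho(v)$ multiplies it by at most $1+\varepsilon$, which costs $O(\varepsilon)$ by Lemma 2. Updating the death rates can only decrease them, which lowers $\theta$ stochastically. We may thus assume that $\pi$ is supported on $G$.

*Stage 2: replacing all small points by one atom.* Write $\theta=\sum_{l\ \rm up}w_le^{-\Lambda_l}$. Here $\Lambda_l$ is the total prior hazard before step $l$, and $w_l$ is the corresponding term of (1) without the prior factors. Let $A_j$ be the sum of the $w_l$ after site $j$. Choose $j^*\in G$ maximizing $EA_j/y_j$, and call the maximum $M>0$.

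We first show that $A=A_{j^*}$ is unlikely to be far below its mean. For $B\sim\mathrm{Beta}(r,1)$,
$$\log EB-E\log B\le\frac1{2r^2},\qquad \log E(1-B)-E\log(1-B)\le-\psi(1)<1 .$$
Since $\sum_{\rm deaths}r_i^{-2}\lesssim1$, independence gives $E\log(w_l/Ew_l)\ge-C$. Jensen's inequality with weights $Ew_l/EA$ then gives $E\log(A/EA)\ge-C$. The positive part of $\log(A/EA)$ has mean at most 1, so the negative part has bounded mean. Thus
$$\Pr(A<e^{-1/\varepsilon}EA)\lesssim\varepsilon. \tag{4}$$

Set
$$\zeta=\frac{\varepsilon^{1+1/\beta}e^{-2/\varepsilon}}{2(1+s)^2},$$
and delete all points with $x\le\zeta/y_{j(v)}$. This raises $\theta$ by at most $\sum_{\rm deleted}xA_{j(v)}$, whose mean is at most $2s\zeta M$. With probability at least $1-\varepsilon$, the rise is at most $2s\zeta M/\varepsilon$.

Next insert at $j^*$ an independent down step with factor $B^*\sim\mathrm{Beta}(r^*,\beta)$, where $r^*=y_{j^*}+a_{j^*+1}$. This lowers $\theta$ by at least $(1-B^*)Ae^{-\Lambda}$, where $\Lambda$ is the original total prior hazard. Since $E\Lambda\le2s$, we have $\Pr(\Lambda>1/\varepsilon)\lesssim\varepsilon$. Since $r^*\ge1$ and $\beta\le1$,
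$$\Pr(1-B^*\le u)\le\frac{u^\beta\,\Gamma(r^*+\beta)}{\Gamma(r^*)\Gamma(1+\beta)}\le2(ur^*)^\beta .$$
Take $u=\varepsilon^{1/\beta}/r^*$ and use (4) and $r^*\le(1+s)y_{j^*}$. With probability $1-O(\varepsilon)$, the decrease is at least
$$\varepsilon^{1/\beta}e^{-2/\varepsilon}M/(1+s)\ \ge\ 2s\zeta M/\varepsilon .$$
So the two operations together do not raise $\theta$, except with probability $O(\varepsilon)$.

*Stage 3: sampling the sites.* The undeleted points have intensity, per unit level, at most
$$J=\log(1/\zeta)+2\lesssim\varepsilon^{-3}\log(1/\varepsilon).$$
Multiply their intensity by $1-\varepsilon^3$. By the Hellinger bound, this costs at most $(sJ\varepsilon^6)^{1/2}\lesssim\varepsilon$.

Split $(0,s]$ into $K'$ equal cells, and draw independent uniform levels $v_k$, one from each cell. Replace the process in cell $k$ by a Poisson process at level $v_k$, with intensity $(s/K)\nu_{\rho(v_k)}$ restricted to $x>\zeta/y_{j(v_k)}$. The two processes have the same mean measure.

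A Poisson process whose intensity has mass $\lambda\le1$ is within $\lambda^2$, in total variation, of the process with at most one point and the same mean measure. The law of the latter is affine in the mean measure. The replacement therefore costs at most
$$2K'(sJ/K)^2\lesssim\varepsilon^2\log^2(1/\varepsilon)\lesssim\varepsilon .$$
Now restore the small points of the new processes. This only lowers $\theta$.

*Stage 4: correcting the rates.* Let $\pi'$ have mass $\beta$ at $j^*$ and mass $s/K$ at each $j(v_k)$. Then $\pi'\in\Pi_\varepsilon$. The number of $v_k\le a_j$ is within 1 of $a_jK'/s$, so
$$|a'_j-a_j|\le\beta+s/K\le2\beta .$$

Stack the new atoms in increasing order of $v_k$, inserting the mass $\beta$ immediately after those with $v_k\le a_{j^*+1}$. This gives the levels of $\pi'$. Both $v_k$ and the levels occupied by atom $k$ lie in $[(k-1)s/K,\ ks/K+\beta]$. The levels of the inserted atom start at $a'_{j^*+1}$, whereas $B^*$ corresponds in (2) to levels starting at $a_{j^*+1}$.

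Every rate in the modified model is thus within $2\beta$ of its value under $\pi'$. Conditionally on the $v_k$, Lemma 2 corrects all of them at cost $O(\varepsilon)$.

The average of $E\varphi(\theta_{\pi'})$ over the $v_k$ is therefore at most $E\varphi(\theta_\pi)+O(\varepsilon)$, and so is the minimum over $\Pi_\varepsilon$. Taking the infimum over $\pi$ completes the proof. ■

### 4.4. The covering estimate

A *tail* is a variable $T_i\circ\dots\circ T_m(0)$, for some $\pi\in\Pi$ and some $i$.

**Lemma 3.** *For $\delta\in(0,1/2)$, the laws of all tails can be covered by $\exp(C\log^{17}(N/\delta))$ sets of $W$-diameter at most $\delta$.*

*Proof.* It suffices to obtain diameter $O(\delta)$. Fix a tail $\theta$ and renumber its steps $1,\dots,m$. We shall approximate its distribution function $F$ by a piecewise polynomial with few pieces. Let $L=\lceil C_0\log(N/\delta)\rceil$, with $C_0$ large depending on $s$.

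*A likely event.* Group the deaths into *classes*. A class contains the deaths of one group at which the number at risk in that group lies in $[2^b,2^{b+1})$. There are at most $L$ classes. Each has at most $2^b$ members, with decreasing rates $r_i\asymp2^b$. Number the members of each class in time order, and call these numbers their *positions*.

Put $\xi_i=r_i\eta_i$, and let $\mathcal G$ be the event on which:

* every death has $\xi_i\le L$;
* in every class and for every $k$, the sum of $\xi_i-1$ over the first $k$ positions has absolute value at most $L\sqrt k$;
* the sum of $\xi_i$ over the prior steps is at most $L$.

For a standard exponential $\xi$ and $|\lambda|\le1/2$, we have $Ee^{\lambda(\xi-1)}\le e^{\lambda^2}$. Chernoff's bound with $\lambda=\pm1/(2\sqrt k)$, together with (3), gives $\Pr(\mathcal G^c)\lesssim Ne^{-L/2}\lesssim\delta$.

Call the prior steps and the first $4L^2$ deaths of each class *sparse*, and the other deaths *dense*. On $\mathcal G$,
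$$\sum_{\rm sparse}\xi_i\le R:=7L^3,\qquad \sum_{\rm nonfixed}\eta_i\lesssim L^2. \tag{5}$$

*A direction of increase.* Let $P_i=B_1\cdots B_i$, with $P_0=1$, and define
$$U_i=\sum_{l>i,\ l\ \rm up}P_{l-1}(1-B_l),\qquad D_i=P_m+\sum_{l>i,\ l\ \rm down}P_{l-1}(1-B_l).$$
Both sequences are nonincreasing, and $U_i+D_i=P_i$. Also $\theta_i:=T_{i+1}\circ\dots\circ T_m(0)$ equals $U_i/P_i$.

Set $(\sigma_i,V_i)=(1,D_i)$ for up steps and $(\sigma_i,V_i)=(-1,U_i)$ for down steps. Then $\partial\theta/\partial\eta_i=\sigma_iV_i$.

Let $\omega_i=\sigma_i/\sqrt k$ for a death in position $k$, let $\omega_i=-1$ for a prior step, and let $\omega_i=0$ for a fixed step. Write $\theta(\tau)$ for the value of $\theta$ at the hazards $\eta_ie^{\omega_i\tau}$. It is nondecreasing in real $\tau$, and
$$g:=\theta'(0)=\sum_i|\omega_i|\eta_iV_i\ \ge\ \frac1{2L}\sum_{\rm sparse}\eta_iV_i. \tag{6}$$

*The derivative is small only near a few points.* Define deterministic reference hazards $\bar\eta_i$, equal to $0$ for sparse steps, $1/r_i$ for dense steps and $\eta_i$ for fixed steps. Let $\bar T_i$ be the corresponding maps. Let $\Sigma$ consist of $\bar T_1\circ\dots\circ\bar T_m(0)$ and the points
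$$\bar T_1\circ\dots\circ\bar T_{i-1}(x),\qquad x\in\{0,1\},\quad i\text{ sparse},\quad r_i<R^2 .$$
This set is deterministic and has $O(L^6)$ elements. We claim that
$$\operatorname{dist}(\theta,\Sigma)\lesssim L^5g\qquad\text{on }\mathcal G. \tag{7}$$

Let $t$ be the first sparse step with $\eta_t>1/R$, or $t=m+1$ if there is none. If $t\le m$, then $r_t<R^2$ by (5). Put $H_i=\sum_{l\le i}(\eta_l-\bar\eta_l)$. For $i<t$ we have $|H_i|\lesssim1$, for the following reasons.

* Sparse steps of rate at least $R$ contribute at most 1, by (5).
* There are $O(R)$ other sparse steps, and each one before $t$ contributes at most $1/R$.
* By summation by parts, the dense steps of a class contribute $O(L2^{-b/2})$. They exist only when $2^b>4L^2$, so these bounds sum to $O(1)$.

The total variation of the sequence $H_i$ is $O(L^2)$, by (5) and $\sum_{\rm dense}1/r_i\lesssim L$.

Replace $T_1,\dots,T_{t-1}$ by their reference maps one at a time, starting with $T_1$. Writing $\theta^\circ=\bar T_1\circ\dots\circ\bar T_{t-1}(\theta_{t-1})$, we obtain the exact identity
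$$\theta-\theta^\circ=\sum_{i<t}\sigma_i\,(e^{H_i}-e^{H_{i-1}})\,V_i. \tag{8}$$
Fixed steps contribute zero to (8). Sparse steps contribute $O(Lg)$, by (6).

Split the dense steps of each class into blocks of positions $(k,2k]$, with $k=4L^2,8L^2,16L^2,\dots$, keeping only steps before $t$. There are $O(L^2)$ nonempty blocks. Fix one, and let $V$ be the value of $V_i$ at position $k$ of its class. In this block,
$$e^{H_i}-e^{H_{i-1}}=e^{H_{i-1}}\frac{\xi_i-1}{r_i}+O(L^24^{-b}).$$
The weights $e^{H_{i-1}}V_i/r_i$ have supremum and total variation $O(L^2V2^{-b})$, because $V_i$ and $r_i$ are monotone along the class. The partial sums of $\xi_i-1$ are $O(L\sqrt k)$. Summation by parts and $k\le2^b$ show that the block contributes $O(L^3\sqrt k\,V2^{-b})$ to (8).

On the other hand, the first $k$ positions of the class have $V_i\ge V$, $|\omega_i|\ge k^{-1/2}$ and $\sum\xi_i\ge k/2$. Hence $g\gtrsim\sqrt k\,V2^{-b}$. Summing over the blocks gives $|\theta-\theta^\circ|\lesssim L^5g$.

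If $t=m+1$, then $\theta^\circ\in\Sigma$. Otherwise, take $x=0$ if step $t$ is down and $x=1$ if it is up. By (6) and $\eta_t>1/R$,
$$|\theta^\circ-\bar T_1\circ\dots\circ\bar T_{t-1}(x)|=e^{H_{t-1}}V_t\lesssim LRg\lesssim L^4g .$$
This proves (7).

*Analyticity along a line.* In the coordinates $\log\eta_i$ of the nonfixed steps, condition on the line in direction $\omega$ that contains the sample point. (If every step is fixed, $\theta$ is a constant in $\Sigma$, and the approximation below is immediate.) Suppose that the line contains a point of $\mathcal G$ with $g>0$, and put $\tau=0$ there. We consider complex $|\tau|\le\tau_0=c_0L^{-3}$, with $c_0>0$ small depending on $s$.

For $\eta>0$ and complex $|z|\le1/2$,
$$|e^{-\eta e^z}-e^{-\eta}|\le2|z|\,\eta e^{-\eta/2}\le2|z|(1-e^{-\eta}).$$
By this inequality and (5), each of $\eta_i$, $P_i$ and $1-B_i$ changes by a factor $1+O(L^2|\tau|)$. The derivative $\theta'(\tau)$ is a sum, with nonnegative coefficients, of products of at most three of these quantities. Therefore $|\theta'(\tau)-g|\le g/2$ on the disc. It follows that $\theta(\tau)$ is injective there and has an analytic inverse $\tau(x)$ on the disc of radius $\tau_0g/2$ about $\theta(0)$.

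For a $\mathrm{Beta}(r,\mu)$ factor, the density of $\log\eta$ has logarithmic derivative
$$\mu-r\eta+(\mu-1)\Big(\frac{\eta}{e^\eta-1}-1\Big).$$
The last bracket is analytic and $O(|\eta|)$ in the sector $|\arg\eta|\le1/2$.

Let $f(\tau)$ be the conditional density on the line. The prior steps contribute $O(L)$ to $(\log f)'$. The deaths contribute
$$\sum\omega_i(1-\xi_i)+O\Big(|\tau|\sum\omega_i^2\xi_i\Big)=O(L^3),$$
where summation by parts bounds the first sum by $O(L\log N)$ in each class. For small $c_0$, we thus have $|\log(f(\tau)/f(0))|\le1$ on the disc.

Since $f$ integrates to one on the real line, $2\tau_0f(0)\le e$. The conditional distribution function $\Psi$ of $\tau$ therefore extends analytically to the disc, with $|\Psi|\le1+e^2/2<5$. By monotonicity, the conditional distribution function of $\theta$ equals $\Psi(\tau(x))$ for real $x$ within $\tau_0g/2$ of $\theta(0)$. By (7), it has an analytic extension bounded by 5 on a disc about $\theta(0)$ of radius
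$$c_1L^{-8}\operatorname{dist}(\theta(0),\Sigma), \tag{9}$$
where $c_1>0$ depends only on $s$.

*Counting.* Round the points of $\Sigma$ to multiples of $h=\delta L^{-6}$, obtaining a set $\Sigma'$. There are $\exp(O(L^7))$ possibilities for $\Sigma'$. Remove from $[0,1]$ the points within $2h$ of $\Sigma'$, a set of length $O(\delta)$.

Partition the rest, by a rule depending only on $\Sigma'$, into intervals $I$ with
$$|I|\le\tfrac18c_1L^{-8}\operatorname{dist}(I,\Sigma').$$
Geometrically growing intervals achieve this with $O(L^6\cdot L^8\cdot\log(1/h))=O(L^{15})$ pieces.

Fix $I$ and a line. If the line contains a point of $\mathcal G$ with $\theta\in I$, then $g>0$ there by (7), and the radius (9) exceeds $2|I|$. A Taylor polynomial of degree $L$ then approximates the conditional distribution function on $I$ to within $O(2^{-L})$. If the line contains no such point, that function varies on $I$ by at most the conditional probability of $\mathcal G^c$.

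The $L^1(I)$ distance to the polynomials of degree at most $L$ is a seminorm. Averaging over lines shows that this distance is $O(\delta|I|)$ for $F$.

Thus $F$ is within $O(\delta)$, in $L^1[0,1]$, of a linear space of dimension $d=O(L^{16})$ determined by $\Sigma'$. A ball of bounded radius in a $d$-dimensional normed space is covered by $(C/\delta)^d$ balls of radius $\delta$. The total number of balls needed is $\exp(O(L^{17}))$. ■

### 4.5. Proof of Theorem 2

*Rounding the prior.* Round each $a_j$ down to a multiple of $s/Q$, where $Q=\lceil N/\delta\rceil$. The hazard of a $\mathrm{Beta}(r,\mu)$ factor is stochastically monotone in each parameter. When one parameter changes, the Wasserstein distance between the hazards is therefore the change in the mean $\psi(r+\mu)-\psi(r)$.

For $r\ge1$ and $\mu\ge0$, both partial derivatives of this mean are bounded by $\psi'(1)<2$. Since $\theta_\pi$ is 1-Lipschitz in each hazard, rounding changes its law by $O(N/Q)=O(\delta)$ in $W$.

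*Evaluating a tail.* A $\mathrm{Beta}(r,\mu)$ factor has moments
$$EB^p=\prod_{l=0}^{p-1}\frac{r+l}{r+\mu+l}.$$
A down step multiplies $E\theta^p$ by $EB^p$, and an up step does the same to $E(1-\theta)^p$. For a rational prior, the first $k$ moments of a tail can thus be computed exactly in time polynomial in $k$ and the input length.

These moments give the law of $Y/k$, where $Y\mid\theta\sim\mathrm{Bin}(k,\theta)$, and
$$W(\theta,Y/k)\le\frac1{2\sqrt k}. \tag{10}$$
With $k=Q^2$, we can compute the distance between two tails to within $\delta/N$ in polynomial time.

*Building the list.* Let segment $j$ consist of the steps with times in $[Z'_j,Z'_{j+1})$. Its law depends on the prior only through $(a_j,a_{j+1})$. Start with the zero tail and $a_{n'}=0$, and work backwards.

For each $j$ and each grid value of $a_j$, prepend segment $j$ to every retained tail from segment $j+1$ with $a_{j+1}\le a_j$. Scan these candidates in turn. Retain a candidate if its computed distance from all those already retained for this pair $(j,a_j)$ exceeds $2\delta/N$. For $j=0$ use only $a_0=s$, and let $\mathcal L$ be the resulting priors.

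Tails retained for the same pair have true distances greater than $\delta/N$. By Lemma 3, there are at most $\exp(C\log^{17}(N/\delta))$ of them. This gives the stated running time.

A discarded candidate is within $3\delta/N$ of a retained one with the same $a_j$. Prepending a common segment does not increase $W$, because its maps are 1-Lipschitz and independent of the tail. By backward induction, every grid tail from segment $j$ is within $3(n'-j)\delta/N$ of a retained tail with the same $a_j$. The total error is $O(\delta)$, and rescaling $\delta$ completes the proof. ■

### 4.6. Proof of Theorem 3

If there is no up step, then $\theta_\pi=0$ and the lower bounds are zero. Assume that there is one.

We first convert Wasserstein error into error in probabilities, in the two-sample problem. Put $\kappa=\min(s,1)/2$. For a death,
$$EB^{-\kappa}=\frac r{r-\kappa}\le e^{2\kappa/r}.$$
Since $\sum_{\rm deaths}1/r_i\lesssim\log N$, this bound and (3) give $E(B_1\cdots B_m)^{-\kappa}\le N^C$.

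Fix an up step $l$. The variable $\theta_\pi$ is affine in $B_l$. Its slope is independent of $B_l$ and has absolute value at least $\prod_{i\ne l}B_i$. The law of $B_l$ gives an interval of length $u\le1$ probability at most $(N+s)u^{2\kappa}$. Splitting according to whether the absolute slope exceeds $\sqrt h$, we obtain
$$\sup_{\pi,\,x}\Pr(x\le\theta_\pi\le x+h)\le N^Ch^{\kappa/2},\qquad 0<h<1 .$$
Any law within $h^2$ of $\theta_\pi$ in $W$ therefore has a distribution function within $N^Ch^{\kappa/2}+h$ of that of $\theta_\pi$, uniformly. For a suitable integer $C_1$, Wasserstein error $\delta=(\varepsilon/N)^{C_1}$ thus implies error at most $\varepsilon/10$ on every half-line.

By (10), we can now evaluate $\Pr(\theta_\pi>c)$ to within $\varepsilon/10$, for a given rational prior, in time polynomial in $N/\varepsilon$. Do this for every prior in one of the following lists:

* $\Pi_{\varepsilon/10}$ from Theorem 1;
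* $\mathcal L$ from Theorem 2, with the above $\delta$.

Each list contains a prior whose probability is within $\varepsilon/10$ of the infimum. Let $\hat p$ be the smallest computed value. Then $[\hat p-\varepsilon/5,\ \hat p+\varepsilon/10]$ contains both the lower probability and the probability under the selected prior.

Since $(\log N)^K\le K!\,N$, the first list has size at most
$$|G|^K\le(C/\varepsilon)^KK!\,N\le N\exp(C\varepsilon^{-9}).$$
This gives the first time bound. Theorem 2 gives the second, and running the two algorithms in alternation gives their minimum.

For lower moments in either problem, use the same lists with $\varphi(x)=x^p$. This function is nondecreasing and $N$-Lipschitz, so no conversion from Wasserstein error is needed.

Finally, let $\tilde\theta=P(X'<X)$. We always have $\theta\le1-\tilde\theta$. Equality holds for the priors used in the proof of Lemma 1 with the groups exchanged, because the two distributions then have no common atom. Hence
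$$\overline{\mathscr E}[I_{\{\theta>c\}}]=1-\underline{\mathscr E}[I_{\{\tilde\theta\ge1-c\}}],$$
and the preceding argument applies to the right-hand side. ■
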